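# Beyond the Ensemble: Minimax Generalization Bounds for Domain-aware Federated Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-aware federated distillation weights local models by the outputs of client discriminators. Existing guarantees, from DaFKD to FedGO, control the weighted ensemble through the average risk of its members, so they do not improve when clients are added. We show that the server can do better with the same models and discriminators. Let $K$ arbitrarily heterogeneous clients each fit a class of dimension $d$ to $m$ samples by empirical risk minimization, and let $\tau$ be the best risk in the class. We give a server rule whose expected excess risk is of order

$$\frac dm+\frac{d\log(em/d)}{Km}+\min\Big\{\tau,\sqrt{\frac{\tau d\log(e/\tau)}{m}}\Big\}.$$

For $m\gtrsim d\gtrsim\log(2K)$, no server rule improves any of the three terms. At $\tau=0$, this beats the worst-case risk of every weighted ensemble by a factor of order $\min\{K,\log(em/d)\}$. We also show that risk $(2+\varepsilon)\tau$ is attainable with only the first two terms as remainder, and that the constant 2 is optimal.

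## 1. Introduction

Federated learning builds one model from data that remain on many clients. In federated distillation, the server combines the predictions of local models and fits a student to them [3, 4]. Uniform averaging is unreliable on Non-IID data, because a local model may know nothing about another client's domain.

Wang *et al.* [1] addressed this with DaFKD, which weights each model by a domain discriminator. Their main result (Theorem 2) bounds the ensemble's risk, with probability $1-\delta$, by

$$(K+1)\hat\tau+(K+1)\sqrt{\frac{\sigma^2\log(2K/\delta)}{2m}},\tag{1}$$

where $\hat\tau$ is the smallest training loss on the pooled data. Jang *et al.* [2] used the discriminators' odds instead. Their method, FedGO, has leading factor one and a remainder of order $(K/\delta)\sqrt{d\log(em/d)/m}$. To our knowledge it is the strongest published bound in this setting.

Both proofs pass through the average local risk, so the server pays for every mistake a client makes by overfitting. We show that this can be avoided. The clients overfit independent samples, and a single student has too little capacity to copy all their mistakes. Our contributions are:

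- We prove a heterogeneity-free bound for the distilled model, in which the logarithmic cost of local empirical risk minimization (ERM) is divided by $K$ (Theorem 1).
- We replace (1) by a bound with leading factor one and a remainder that decreases in $K$ (Theorem 2). The server does not need to know $\tau$ or $\delta$.
- We reduce the student's factor on $\tau$ from 3 to $2+\varepsilon$ (Theorem 3).
- We prove matching lower bounds for all server rules, and show that no choice of ensemble weights reaches our rate (Theorem 4).

## 2. Related Work

**Federated Distillation.** The bounds in [3, 4] contain discrepancies between local and global distributions, which [1, 2] remove. The weights in [2] form the distribution-weighted combination of Mansour *et al.* [5]. Cortes *et al.* [6] obtain such weights from a domain classifier, and Zhang *et al.* [7] aggregate discriminator odds to train federated GANs. We use these weights unchanged. In [2], distillation adds an error term to the ensemble's risk, whereas here it lowers the risk.

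**Aggregation of ERMs.** A single ERM can lose a logarithmic factor, in both the realizable case [8] and the agnostic case [13]. In the realizable case, majority votes of ERMs trained on one common distribution reduce or remove this loss [9–12]. Altabaa *et al.* [15] distill such a vote into one model. From [9–11] we take the idea of analyzing one model on the error region of another. With different client distributions, however, all voters can be wrong together (Theorem 4(iii)).

Clients could also avoid the logarithm by replacing ERM with an optimal learner whose output lies outside the model class [10, 14]. We keep the local training of [1, 2] and ask what the server can achieve.

**Lower Bounds.** Our constructions use rarely sampled points as in [8, 13], and one of them adapts Shamir's hide-and-seek argument [17]. The gap between the factors 3 and 2 has an analogue in density estimation [16].

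## 3. Methodology

### 3.1. Problem Formulation

Client $k$ has $n_k$ i.i.d. samples from $P_k$, independently of the other clients. Its empirical law is $\hat P_k$ and its input density is $p_k$. Set

$$n=\sum_kn_k,\qquad m=\frac nK,\qquad \pi_k=\frac{n_k}n,\qquad P=\sum_k\pi_kP_k,\qquad p=\sum_k\pi_kp_k.$$

The densities $p_k$ are arbitrary. As in the analyses of [1, 2], the law of the label given the input is common to all clients. Theorem 1 does not need this assumption.

Labels and predictions lie in a convex set of diameter at most 1 in a normed space. The loss is $\ell_h(x,y)=\|h(x)-y\|$, and $\mathcal L(h)=P\ell_h$. This includes the $\ell_1$ loss of [2]. It also includes the multiclass loss $1-h(x)_y$, which is the 0–1 loss for hard classifiers.

We assume that $\{\ell_h:h\in\mathcal H\}$ has pseudo-dimension at most $d$, with $1\le d\le m$. For binary classifiers this is the VC dimension of $\mathcal H$. We take $\mathcal H$ countable to avoid measurability questions.

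For local models $h_1,\dots,h_K\in\mathcal H$, write

$$\hat e=\sum_k\pi_k\hat P_k\ell_{h_k},\qquad R=\sum_k\pi_kP_k\ell_{h_k},\qquad \hat\tau=\inf_{h\in\mathcal H}\sum_k\pi_k\hat P_k\ell_h,\qquad \tau=\inf_{h\in\mathcal H}\mathcal L(h).$$

Local ERMs satisfy $\hat e\le\hat\tau$, and always $\mathbb E\hat\tau\le\tau$. The symbols $c,C$ denote positive absolute constants that may change between lines.

### 3.2. Domain Discriminator

Let the generator have any density $q$ that is positive wherever $p$ is. Following [1, 2], we assume optimal discriminators $f_k=p_k/(p_k+q)$. Their odds $o_k=f_k/(1-f_k)=p_k/q$ give the FedGO ensemble

$$\bar h(x)=\sum_kw_k(x)h_k(x),\qquad w_k=\frac{\pi_ko_k}{\sum_j\pi_jo_j}=\frac{\pi_kp_k}{p}.$$

Convexity gives $\mathcal L(\bar h)\le R$.

**Discussion.** We do not use Theorem 1 of [1], which asserts that the optimal generator equals $p$. That assertion fails in general. Appendix E shows that, at the actual optimum, the sharp factor for DaFKD's original weights is $2^K$ rather than $K+1$.

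### 3.3. Domain-aware Federated Distillation

The server can sample the generator without limit, so we treat expectations under $q$ as exact. The distillation loss is

$$D(h)=\mathbb E_{x\sim q}\sum_k\pi_ko_k(x)\,\|h(x)-h_k(x)\|.$$

For hard classifiers, $D(h)=\mathbb E_{x\sim p}[1-\bar h(x)_{h(x)}]$ is the disagreement with the ensemble's soft labels. Put $\Lambda=\log(em/d)$, and let $C_0$ be the absolute constant fixed in Appendix B.

> **Algorithm 1: Server rule**
>
> 1. Receive $(h_k,f_k)$ from every client.
> 2. Choose a student $s\in\mathcal H$ with $D(s)\le\inf_{\mathcal H}D+d/m$.
> 3. Output $h^{\rm out}=s$ if $D(s)\le C_0d\Lambda/m$, and $h^{\rm out}=\bar h$ otherwise.

### 3.4. Committee of Students

For hard classifiers, several students give a better constant. Fix $J\ge1$ and let $s_0=s$. Draw $k\sim\pi$ and $(x,y)\sim P_k$, and call the joint law $Q$. For $s_1,\dots,s_J\in\mathcal H$, define

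$$U=\{h_k(x)\in\{s_0(x),\dots,s_J(x)\}\},\qquad \Gamma=Q(U)-Q(h_k=s_0).$$

The server chooses $s_1,\dots,s_J$ to maximize, up to $d/m$, the label-free objective

$$\Gamma-\frac1J\sum_{j=1}^JP(s_j\ne s_0).\tag{2}$$

It keeps a local prediction only when some student agrees with it. That is, $v_k(x)=h_k(x)$ on $U$ and $v_k(x)=s_0(x)$ otherwise. The filtered ensemble is $\bar v=\sum_kw_kv_k$.

### 3.5. Theoretical Analysis

For a confidence parameter $t\ge1$, define

$$r=\frac dm+\frac{d\Lambda+t}{Km},\qquad \rho=\frac{d\Lambda}m+\frac t{Km},\qquad \psi(u)=\sqrt{u\Big(\frac{d\log(e/u)}m+\frac t{Km}\Big)},$$

with $\psi(0)=0$. Each high-probability statement below holds simultaneously for all $h_1,\dots,h_K\in\mathcal H$. The local models may therefore depend on earlier communication rounds.

**Theorem 1.** *With probability at least $1-e^{-t}$,*

$$\mathcal L(s)\le\tau+2\hat e+C\big(\sqrt{(\tau+\hat e)\,r}+r\big).\tag{3}$$

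The proof is in Appendix A. Our main result combines the strengths of the student and the ensemble.

**Theorem 2.** *With probability at least $1-2e^{-t}$, the risk $\mathcal L(h^{\rm out})$ is at most the right side of (3), and also*

$$\mathcal L(h^{\rm out})\le\hat e+C\big(\psi(\hat e)+\rho\big).\tag{4}$$

*If the local models are ERMs, then on the same event*

$$\boxed{\ \mathcal L(h^{\rm out})\le\hat\tau+C\Big(\frac dm+\frac{d\Lambda+t}{Km}+\min\{\hat\tau,\psi(\hat\tau)\}\Big).\ }\tag{5}$$

*In this case $\mathbb E\mathcal L(h^{\rm out})\le\tau+CB(\tau)$, where*

$$B(u)=\frac dm+\frac{d\Lambda}{Km}+\min\Big\{u,\sqrt{\frac{ud\log(e/u)}m}\Big\}.$$

**Theorem 3.** *For hard classifiers and any fixed $J\ge1$, with probability at least $1-2e^{-t}$,*

$$\mathcal L(\bar v)\le(1+C/J)(\tau+\hat e)+CJ^3r.$$

*Hence, for local ERMs and $\varepsilon\in(0,1]$, a suitable $J$ gives $\mathbb E\mathcal L(\bar v)\le(2+\varepsilon)\tau+C\varepsilon^{-3}B(0)$.*

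The proofs are in Appendices B and C. Inequality (4) has FedGO's leading term and a remainder that is always $O(\sqrt{d/m}+\sqrt{t/n})$ for $t\le n$. It follows from standard localization. Inequalities (3) and (5) go further, since they can fall below the average local risk $R$.

The table compares worst-case bounds at $\tau=0$, with equal sample sizes and constant confidence.

| Method | Order of the risk bound |
|---|---|
| DaFKD [1], as stated | $K\sqrt{\sigma^2\log(2K)/m}$ |
| FedGO [2] | $K\sqrt{d\Lambda/m}$ |
| Best possible weighted ensemble (Lemma 2, Theorem 4(iii)) | $d\Lambda/m$ |
| **Algorithm 1** | $d/m+d\Lambda/(Km)$ |

For $K\lesssim\Lambda$, the last row matches the classical bound $d\log(en/d)/n$ for ERM on the pooled data. No dimension appears in (1) because its proof applies Hoeffding's inequality to a model fitted on the same sample. Theorem 4 shows that dependence on $d$ is necessary.

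## 4. Optimality

We now take equal sample sizes, binary classifiers, and a common deterministic labeling. A *server rule* knows $\mathcal H$, all the $p_k$, and the local training rule. It maps the uploads to any function with values in $[0,1]$, possibly at random.

**Theorem 4.** *Let $d\ge C\log(2K)$ and $m\ge Cd$. All instances below have VC dimension at most $d$.*

*(i) For every $\tau_0\in[0,1]$ and every server rule, some instance with local ERMs and $\tau\le\tau_0$ has expected risk at least $\tau+cB(\tau_0)$.*

*(ii) Let $\eta\in(0,\frac12]$, $d\ge C\eta^{-2}\log(2K/\eta)$, and $d/m\le\tau_0\le cd\Lambda/m$. For every server rule, some instance with local ERMs and $\tau=\tau_0$ has expected risk at least $(2-2\eta)\tau$.*

*(iii) On some instance with local ERMs and $\tau=0$, every convex combination $\sum_k\alpha_k(x)h_k(x)$ has expected risk at least $cd\Lambda/m$. This holds even if the weights depend on the true labels.*

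*(iv) For every protocol in which the clients simultaneously upload messages of fixed lengths totaling at most $2^{d/2}$ bits, some instance with identically distributed clients and $\tau=0$ has expected risk at least $d/(32m)$.*

The proof is in Appendix D. Part (i) and Theorem 2 identify the minimax excess risk as $\Theta(B(\tau_0))$. When $K$ and $m/d$ are large, the range in (ii) contains values $\tau_0\gg B(0)$, so the constant 2 in Theorem 3 is optimal. By (iv), when $\tau=0$ and $K\gtrsim\Lambda$, changing the local training cannot improve our rate unless the uploads are exponentially long.

## 5. Conclusion

We determined, up to absolute constants, the best excess risk obtainable from local ERMs and optimal domain discriminators when $K$ is at most exponential in $d$. Density weighting is optimal when $\tau\gtrsim d\Lambda/m$. For smaller $\tau$ and many clients, distillation beats every weighting. The results are statistical: they concern norm losses and do not address the cost of optimization.

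## A. Proof of Theorem 1

We use two standard facts.

**(F1)** [18, Theorems 2.6.7 and 2.14.1]. Let $\mathcal G$ have pseudo-dimension at most $d$, and let $0\le g\le a$ pointwise for all $g\in\mathcal G$. For every probability law $\mu$ and $\epsilon\in(0,1]$, the class has an $L_2(\mu)$-cover of radius $\epsilon\sqrt{\mu a^2}$ and size at most $(e/\epsilon)^{Cd}$. For $N$ i.i.d. samples,

$$\mathbb E\sup_g|(\mu-\hat\mu)g|\le C\sqrt{d\,\mu a^2/N}.$$

**(F2)** Talagrand's inequality, in the form that follows from [19]. Let $z_1,\dots,z_n$ be independent, not necessarily identically distributed. For a countable class of $[0,1]$-valued functions, let $Z=\sup_g\frac1n\sum_i(\mathbb Eg(z_i)-g(z_i))$ and $v\ge\sup_g\frac1n\sum_i\operatorname{Var}g(z_i)$. With probability at least $1-e^{-x}$,

$$Z\le2\mathbb EZ+C\big(\sqrt{vx/n}+x/n\big).$$

We apply (F2) to all $n$ samples, each tagged with its client index. The key lemma bounds the overlap between the errors of global models and the local models' errors on their own domains.

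**Lemma 1.** *Fix $J\ge1$. With probability at least $1-e^{-t}$, for all $h_1,\dots,h_K,g_1,\dots,g_J\in\mathcal H$, the function $a=\max_j\ell_{g_j}$ satisfies*

$$\mathbb E_Q\min\{a,\ell_{h_k}\}\le\hat e+C\big(\sqrt{Jr\,Pa}+Jr\big).$$

*Proof.* By (F1), the loss class has an $L_1(P)$-cover of radius $d/m$ and size $e^{Cd\Lambda}$. Let $\mathcal A$ be the set of maxima of $J$ members of this cover. It is deterministic, and $\log|\mathcal A|\le CJd\Lambda$. Every $a$ as in the statement has some $a'\in\mathcal A$ with $P|a-a'|\le Jd/m$.

For fixed $a'\in\mathcal A$, set

$$Z_{a'}=\sum_k\pi_k\sup_{h\in\mathcal H}(P_k-\hat P_k)\min\{a',\ell_h\}.$$

Taking the minimum with $a'$ intersects each subgraph with a fixed set. The resulting class therefore has pseudo-dimension at most $d$ and envelope $a'\le1$. By (F1) and Cauchy–Schwarz,

$$\mathbb EZ_{a'}\le C\sqrt{\frac dn}\sum_k\sqrt{\pi_kP_ka'}\le C\sqrt{\frac{d\,Pa'}m}.$$

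Regard $Z_{a'}$ as one supremum over $K$-tuples. Then (F2) applies with $v=Pa'$. Take $x=t+\log|\mathcal A|$. This cost is divided by the total sample size, so $x/n\le CJr$. A union bound gives, with probability at least $1-e^{-t}$,

$$Z_{a'}\le C\big(\sqrt{Jr\,Pa'}+Jr\big)\qquad\text{for all }a'\in\mathcal A.$$

Finally, $\mathbb E_Q\min\{a,\ell_{h_k}\}\le Jd/m+\hat e+Z_{a'}$ and $Pa'\le Pa+Jr$. ∎

*Proof of Theorem 1.* We have $D(h)=\mathbb E_Q\|h(x)-h_k(x)\|$. For any $g\in\mathcal H$, the triangle inequality gives, pointwise,

$$\|s-h_k\|-\|g-h_k\|\ge|\ell_s-\ell_{h_k}|-\ell_{h_k}-\ell_g=\ell_s-2\min\{\ell_s,\ell_{h_k}\}-\ell_g.$$

The left side has $Q$-expectation at most $d/m$. Take the infimum over $g$ and apply Lemma 1 with $J=1$ and $a=\ell_s$:

$$\mathcal L(s)\le\tau+2\hat e+C\big(\sqrt{r\mathcal L(s)}+r\big).$$

Solving this quadratic inequality in $\sqrt{\mathcal L(s)}$ gives (3). ∎

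## B. Proof of Theorem 2

**Lemma 2.** *With probability at least $1-e^{-t}$, all $h_1,\dots,h_K\in\mathcal H$ satisfy*

$$R\le\tfrac32\hat e+C_1\rho\qquad\text{and}\qquad R\le\hat e+C(\psi(\hat e)+\rho),$$

*where $C_1$ is an absolute constant.*

*Proof.* By (F1), applied to each client, the functions $(k,x,y)\mapsto\ell_{h_k}(x,y)$ have empirical $L_2$ covering numbers at most $(e/\epsilon)^{CKd}$.

Fix $u\in[d/m,1]$ and consider the tuples with $R\le u$, if there are any. Over these tuples, let $W=\mathbb E\sup|R-\hat e|$ and $V=\sup\hat e$. The squared empirical radius is at most $V$, and $\mathbb EV\le\min\{1,u+W\}$. Symmetrization, Dudley's entropy integral and Jensen's inequality give

$$W\le C\sqrt{d/m}\;\mathbb E\sqrt{V\log(e/V)}\le C\sqrt{(u+W)\,d\log(e/u)/m}.$$

Hence $W\le C(\psi(u)+\rho)$.

Apply (F2) at each level $u=2^{-j}\ge d/m$, with $v=u$ and $x=t+(j+1)\log2\le t+\log(e/u)$. The failure probabilities sum to at most $e^{-t}$. For any tuple, the smallest level $u\ge R$ satisfies $u\le2\max\{R,d/m\}$, and

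$$R-\hat e\le C(\psi(u)+\rho),\qquad\psi(u)\le\sqrt{u\rho}.$$

The first claim follows by AM–GM, and it implies $u\le C(\hat e+\rho)$. If $\hat e\le\rho$, then $\psi(u)\le C\rho$. Otherwise $u\le C\hat e$, so $\psi(u)\le C\psi(\hat e)$, because $\psi$ is increasing and concave with $\psi(0)=0$. ∎

*Proof of Theorem 2.* Set $C_0=5C_1+1$. Work on the events of Lemma 1 (with $J=1$) and Lemma 2.

*Inequality (4).* We have $\mathcal L(\bar h)\le R$ and $\mathcal L(s)\le R+D(s)$. In both branches of the algorithm, $\mathcal L(h^{\rm out})\le R+C_0\rho$. Now apply Lemma 2.

*Inequality (3) for $h^{\rm out}$.* Only the case $h^{\rm out}=\bar h$ needs proof. In that case

$$C_0\frac{d\Lambda}m<D(s)\le\tau+R+\frac dm\le\tau+\tfrac32\hat e+(C_1+1)\frac{d\Lambda}m+\frac{C_1t}n.$$

Thus $4C_1d\Lambda/m\le\tau+\frac32\hat e+C_1t/n$. Substituting into $R\le\frac32\hat e+C_1\rho$ gives $\mathcal L(\bar h)\le\tau+2\hat e+2C_1r$.

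*Inequality (5).* Lemma 1, with all models equal to the same $g$, yields $\tau\le2\hat\tau+Cr$. Since $\hat e\le\hat\tau$, the two bounds just proved give

$$\mathcal L(h^{\rm out})-\hat\tau\le C\min\{\hat\tau+r,\ \psi(\hat\tau)+\rho\}.$$

If $\hat\tau\le\psi(\hat\tau)$, the first entry proves (5).

Otherwise, let $\theta=d\log(e/\hat\tau)/m+t/n$ and $z=m\hat\tau/d$. Then $\hat\tau>\theta$, so $\theta\le\psi(\hat\tau)$ and $z\ge1$. Therefore

$$\rho=\theta+\frac dm\log z\le\theta+\frac dm\sqrt z\le2\psi(\hat\tau),$$

and the second entry proves (5).

*Expectation.* The remainder in (5) is at most $CtB(\hat\tau)$. Bernstein's inequality for a fixed model of risk at most $\tau+1/n$ gives $\hat\tau\le2\tau+Ct/n$ with probability at least $1-e^{-t}$.

The function $B(u)-B(0)$ is increasing, concave, zero at zero, and at most $u$. So on this event $B(\hat\tau)\le2B(\tau)+Ct/n\le CtB(\tau)$. For every $t\ge1$, we conclude that

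$$\mathcal L(h^{\rm out})-\hat\tau\le Ct^2B(\tau)$$

with probability at least $1-3e^{-t}$. The algorithm does not depend on $t$. Integrating the tail and using $\mathbb E\hat\tau\le\tau$ completes the proof. ∎

## C. Proof of Theorem 3

Work on the events of Lemma 1 with parameters $1$ and $J+1$. Define

$$A=\{(x,y):s_j(x)\ne y\text{ for some }0\le j\le J\},\qquad O=Q(A,\ h_k\ne y).$$

The prediction $v_k(x)$ always equals some $s_j(x)$, so $v_k\ne y$ implies $A$. Under $Q$, the variables $k$ and $y$ are independent given $x$. For any $g\in\mathcal H$, it follows that

$$\mathcal L(\bar v)=Q(v_k\ne y)\le O+Q(h_k=y,\,U^c)\le O+\mathcal L(g)+Q(h_k=g,\,U^c).\tag{6}$$

For $j=1,\dots,J$, the events that $s_j$ is the only committee member agreeing with $h_k$ are disjoint and have total mass at most $\Gamma$. One of them has mass at most $\Gamma/J$. Replacing that $s_j$ by $g$ increases (2) by at most $d/m$. Hence

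$$Q(h_k=g,\,U^c)\le\frac{\Gamma+\mathcal L(g)+\mathcal L(s)}J+\frac dm.\tag{7}$$

The choice $s_1=\dots=s_J=s_0$ gives (2) the value zero, so $\sum_jP(s_j\ne s_0)\le J(\Gamma+d/m)$. With $M=\mathcal L(s)+\Gamma+r$, we get $P(A)\le JM$. Lemma 1 and AM–GM give

$$O\le\hat e+CJ\sqrt{rM}+CJr\le\hat e+\frac M{2J}+CJ^3r.\tag{8}$$

On the event counted by $\Gamma$, either $s_0$ is wrong, or $h_k$ and some $s_j$ are both wrong. Thus $\Gamma\le\mathcal L(s)+O$, and (8) yields

$$M\le2\mathcal L(s)+\hat e+M/2+CJ^3r.$$

By Theorem 1, $M\le C(\tau+\hat e+J^3r)$. Insert this bound, (7) and (8) into (6), and let $\mathcal L(g)\downarrow\tau$. This proves the high-probability claim. Integrating over $t$ and using $\mathbb E\hat e\le\tau$ gives the bound in expectation. ∎

## D. Proof of Theorem 4

When the labeling is random, a lower bound on the average risk implies one for some fixed labeling. Unassigned probability mass goes to a dummy point, where the label and all hypotheses are 0. Put $b=\lfloor(d-1)/2\rfloor\ge d/3$. We use three facts.

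**(F3)** Multinomial counts are negatively associated [21]. So the number of cells whose count is at most a given threshold obeys the Chernoff bound. If its mean is at least $2j$, it is at least $j$ with probability at least $1-e^{-j/4}$.

**(F4)** [20]. Let $X$ be binomial with mean $\lambda$ and success probability at most $\frac12$. If $0<\gamma\le\frac12$ and $\gamma^2\lambda\ge3$, then $\Pr(X\le(1-\gamma)\lambda)\ge e^{-9\gamma^2\lambda}$.

**(F5)** Suppose that exactly $b$ of $I\ge4b$ cells have label 1. Suppose also that their conditional law, given the server's information, is invariant under the permutations preserving some set of $2b$ cells. Both orbits have at least $2b$ cells, so each cell has label 1 with conditional probability at most $\frac12$. Predicting 0 is then optimal, and the expected loss summed over the cells is at least $b$.

### D.1. The term $d/m$, and part (iv)

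Let $\mathcal H$ consist of the coordinate functions on $\{0,1\}^{2^d}$. Its VC dimension is at most $d$. Every client draws a uniform cube point with probability $a=d/(4m)$. The target is a uniformly random coordinate $j$. Write $\mathbb P_j$ for the resulting law, and $\mathbb P_0$ for the law in which cube points receive independent fair labels.

Condition on any shared randomness and on which draws are cube points. These have the same law under $\mathbb P_0$ and every $\mathbb P_j$.

Consider a client with $\nu$ cube points and a message $M$ of $\beta$ bits. Let $Z_j$ indicate that coordinate $j$ matches all $\nu$ labels. Under $\mathbb P_0$ the $Z_j$ are independent Bernoulli$(2^{-\nu})$ variables, and conditioning on $Z_j=1$ gives the client's law under $\mathbb P_j$. In terms of mutual information under $\mathbb P_0$,

$$2^{-\nu}\sum_j\mathrm{KL}(\mathbb P_j^M\|\mathbb P_0^M)\le\sum_j\mathrm I(M;Z_j)\le\mathrm I(M;(Z_j)_j)\le\beta.$$

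The messages are conditionally independent, and $\mathbb E2^\nu=(1+a)^m\le e^{d/4}$. The divergence for the whole transcript, averaged over $j$, is therefore at most $2^{d/2}e^{d/4}2^{-d}\le2^{-d/8}$. By Pinsker's inequality, the average total variation distance is at most $\frac18$ for $d\ge C$.

Let $\bar x$ be the mean of the coordinates of a uniform cube point. Any fixed predictor has loss on the cube, averaged over $j$, at least $\mathbb E\min\{\bar x,1-\bar x\}\ge\frac14$. Under $\mathbb P_0$ the output does not depend on $j$. Hence the expected risk is at least $a(\frac14-\frac18)=d/(32m)$.

This proves (iv). It applies to local ERMs, whose uploads take $Kd\le2^{d/2}$ bits.

### D.2. The term $d\Lambda/(Km)$, and part (iii)

Take a block of $I=\lceil4m/\log(m/d)\rceil\ge4d$ equally likely cells, so $1/I\ge c\Lambda/m$. A cell is missed by $m$ draws with probability at least $e^{-2m/I}\ge\sqrt{d/m}$. Among any $I-b$ specified cells, the expected number missed is at least $2\sqrt{md}/\log(m/d)\ge2d$. By (F3), at least $d$ of them are missed with probability at least $1-e^{-d/4}$.

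Put client 1 on this block and all other clients on the dummy point. Let $\mathcal H$ contain the indicators of all sets of at most $2b$ cells. The target is a uniformly random set of $b$ cells, so $\tau=0$. Each client returns a uniformly random largest consistent set.

With probability at least $\frac12$, client 1 misses at least $b$ negative cells, and its output then has size $2b$. The construction is permutation invariant, so (F5) applies to every output of that size. Every server rule therefore has expected risk at least $b/(2KI)\ge cd\Lambda/(Km)$.

For (iii), give each client its own block, with all labels 0. Let $\mathcal H$ contain the zero function and the functions $h_{k,S}$, where $S$ is a set of $d$ cells in block $k$. The function $h_{k,S}$ equals 1 on $S$ and on all other blocks, and 0 on the rest of block $k$.

A shattered set inside one block has at most $d$ points. A set of three or more points meeting two blocks is not shattered, since only the zero function vanishes in two blocks. So the VC dimension is at most $d$.

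Each client returns an ERM with the most ones. With probability at least $1-Ke^{-d/4}\ge\frac12$, every client $k$ returns some $h_{k,S_k}$. All local models are then wrong on $\bigcup_kS_k$, and so is every convex combination. This set has mass $d/I\ge cd\Lambda/m$.

### D.3. The last term, and parts (i) and (ii)

Let $d/m\le\tau_0\le e^{-54}$ and $\eta\in(0,\frac12]$. Define

$$\kappa=\log\frac1{\tau_0},\qquad\lambda=\frac{m\tau_0}b,\qquad\gamma=\begin{cases}1,&\lambda\le\kappa/4,\\ \sqrt{\kappa/(18\lambda)},&\lambda>\kappa/4,\end{cases}\qquad a=(1-\eta)\gamma\tau_0.$$

*Instance.* Client $k$ has a private block of $I=\lfloor b/(2\tau_0)\rfloor$ cells, each of mass $\tau_0/b$. A uniformly random set $N_k$ of $b$ cells has label 1, and the other cells have label 0. Two shared points $z_0,z_1$ have mass $a$ each under every client. Both have label $\sigma$, a fair bit. All these choices are independent.

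The class contains two kinds of functions:

- $\phi_i$, for $i\in\{0,1\}$, which equals $i$ on $\{z_0,z_1\}$ and 0 elsewhere;
- $g_S$, the indicator of $S\cup\{z_1\}$, where $S$ is any set of $2b$ cells in one block.

Each function has at most $2b+1\le d$ ones, so the VC dimension is at most $d$. We have $\mathcal L(\phi_\sigma)=\tau_0$, and every other hypothesis has risk at least $\tau_0+a$. Hence $\tau=\tau_0$. Each client returns a uniformly random ERM.

*Loss on the blocks.* Given $\sigma$, the pairs $(N_k,h_k)$ are independent, and the law of each is invariant under permutations of block $k$. By (F5), the server's expected loss on the blocks is at least $\tau_0$, even if it is told $\sigma$.

*Hiding $\sigma$.* Let $\#(\cdot)$ count client $k$'s samples in a set. Call the client *good* if

$$\min_S\#(S\triangle N_k)+\max_i\#(z_i)<\#(N_k),\tag{9}$$

where $S$ ranges over the sets of $2b$ cells in its block.

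The functions $\phi_i$, and the $g_S$ from other blocks, make at least $\#(N_k)$ training errors. For $S$ in the client's own block, $g_S$ makes $\#(S\triangle N_k)+\#(z_{1-\sigma})$ errors. So a good client's ERMs are exactly the $g_S$ in its block that minimize $\#(S\triangle N_k)$.

Neither this set of ERMs nor the event (9) depends on $\sigma$. Given that all clients are good, the uploads are independent of $\sigma$, and the expected loss on $\{z_0,z_1\}$ is $a$. Therefore

$$\mathbb E\mathcal L\ge\tau_0+a\Pr(\text{all clients are good}).\tag{10}$$

*Probability of being good.* A cell has count at most $(1-\gamma)\lambda$ with probability at least $\sqrt{\tau_0}$. For $\gamma=1$ this follows from $(1-\tau_0/b)^m\ge e^{-2\lambda}$. Otherwise it follows from (F4), since $\gamma<\frac12$ and $\gamma^2\lambda=\kappa/18\ge3$.

Because $(I-b)\sqrt{\tau_0}\ge2b$, fact (F3) gives $b$ such cells outside $N_k$, except with probability $e^{-b/4}$. Adding them to $N_k$ produces a set $S$ with $\#(S\triangle N_k)\le(1-\gamma)m\tau_0$.

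Next, $\gamma^2m\tau_0\ge b$. By the Chernoff and Bernstein inequalities, each of the three events

$$\#(N_k)>(1-\eta\gamma/2)m\tau_0,\qquad\#(z_i)\le(1-\eta/2)\gamma m\tau_0\quad(i=0,1)$$

fails with probability at most $e^{-\eta^2\gamma^2m\tau_0/8}\le e^{-\eta^2b/8}$. Together the four events imply (9). So all clients are good with probability at least $1-4Ke^{-\eta^2b/8}$. This is at least $1-\eta$ when $d\ge C\eta^{-2}\log(2K/\eta)$, and (10) becomes

$$\mathbb E\mathcal L\ge\tau_0+(1-\eta)^2\gamma\tau_0.\tag{11}$$

*Part (i).* Take $\eta=\frac12$. The excess risk in (11) is at least $c\min\{\tau_0,\sqrt{\tau_0d\log(e/\tau_0)/m}\}$. Choosing the hardest of the constructions in D.1–D.3 gives $cB(\tau_0)$. If $\tau_0<d/m$, the first two constructions suffice. If $\tau_0>e^{-54}$, use the bound at $e^{-54}$ together with $B(\tau_0)\le CB(e^{-54})$.

*Part (ii).* For small $c$ and large $m/d$, the condition $\tau_0\le cd\Lambda/m$ implies $\tau_0\le e^{-54}$ and $\kappa\ge\Lambda/4$. Then $\lambda\le3c\Lambda\le\kappa/4$, so $\gamma=1$. Inequality (11) gives $\mathbb E\mathcal L\ge(2-2\eta)\tau_0$. ∎

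## E. The Original Weights at the Optimal Generator

With optimal discriminators, the generator of [1] minimizes $\sum_k\mathrm{JSD}(p_k\|q)$, where JSD is the Jensen–Shannon divergence.

**Proposition 1.** *Let the input space be finite, $K\ge2$ and $\pi_k=1/K$. Let $q$ be this minimizer, and let $\alpha_k=f_k/\sum_jf_j$. Then*

$$\mathcal L\Big(\sum_k\alpha_kh_k\Big)\le2^KR,$$

*and no smaller constant holds for all distributions and local models.*

*Proof.* Put $u_k=p_k/q$. The derivative of the objective in $q(x)$ is

$$\frac K2\log2-\frac12\log\prod_k(1+u_k(x)).$$

It tends to $-\infty$ as $q(x)\downarrow0$ when $p(x)>0$, and it takes its largest value exactly when $p(x)=0$. So $q$ has the same support as $p$, and $\prod_k(1+u_k)$ equals a constant $M$ there. By AM–GM, $M^{1/K}q\le q+p$. Summing over $x$ gives $M\le2^K$.

Let $S=\sum_ju_j$, so that $1+S\le M$. Since $f_k\le u_k$ and $\sum_jf_j\ge S/(1+S)$,

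$$\alpha_k\le(1+S)\frac{u_k}S\le2^Kw_k.$$

Convexity of the loss proves the bound.

For sharpness, take inputs $\{0,1\}$, with $p_1(1)=\epsilon$ and $p_k(1)=\epsilon^2$ for $k\ge2$. As $\epsilon\to0$, the minimum of the objective tends to 0. Thus $q(0)\to1$, and evaluating the product at $x=0$ gives $M\to2^K$.

At $x=1$ we have $(1+u_1)(1+\epsilon u_1)^{K-1}=M$, so $u_1\to2^K-1$. It follows that $\alpha_k(1)/w_k(1)\to2^K$ for $k\ge2$. Let $h_1$ be always correct, and let the other binary classifiers err exactly at $x=1$. Then $\mathcal L(\sum_k\alpha_kh_k)/R\to2^K$. ∎
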